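# A Sharp Logarithmic Regret Bound for Derivative-Free Optimization with Non-Commutative Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study derivative-free algorithms that store only their current point and move it along finitely many fixed functions of the exactly measured cost. The switching rule and the step sizes are arbitrary, but chosen in advance. Suppose that the generating functions are real analytic and linearly independent on a compact set of possible optimal values, and that the Hessian of the objective lies between $\mu I$ and $LI$, with $0<\mu<L$. We prove that the optimal worst-case regret of convergent runs in $\mathbb R^n$ is asymptotically $\gamma\,n\,(L/\mu)\ln T$ after $T$ steps, where $\gamma>0$ is an isoperimetric constant of closed polygons. The lower bound holds for almost every initial point. Periodic rules with decreasing step sizes approach it when started near the minimizer. For sine and cosine with an unknown optimal value, $\gamma=1/4$ under every consistent explicit Runge–Kutta method.

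## 1. INTRODUCTION

Feiling, Zeller and Ebenbauer [1] showed that a gradient step can be approximated by composing maps that do not commute. Each map moves the current point by a fixed function of the measured cost, such as its sine or cosine, and no past measurement is stored. The construction is a discrete-time relative of Lie bracket extremum seeking [4]. They proved convergence to a neighborhood of the minimizer and asked about better switching rules, convergence rates and acceleration.

General exploration sequences were constructed in [2], where it is also observed that decreasing step sizes give exact convergence. Higher-order commutators were used in [3] to obtain practical exponential stability at degenerate minima, and exact convergence with decreasing steps. In continuous time, the oscillations can be made to vanish if the optimal value is known [5] or if the algorithm has additional states [6], [7]. The design in [7] uses a high-pass filter and converges exponentially.

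Less is known about limitations. The speed of a classical extremum seeking loop was related to the power of its dither in [8]. Rates for particular gain schedules of one-measurement methods [9], with and without a filter, are derived in [10]. The regret lower bounds of order $\sqrt T$ in [11], [12] are caused by noise. With exact values, methods that subtract two measurements converge linearly on strongly convex problems [13], so bounds for general oracle algorithms cannot detect the cost of having no memory. We know of no lower bound that covers all switching rules and step sizes in the scheme of [1].

This paper gives such a bound and shows that it is sharp. We measure the regret, that is, the excess cost accumulated along the iterates. In extremum seeking this is the loss incurred by the plant. There are three contributions.

1. For fixed $C^2$ generating functions and arbitrary nonsingular inputs, we prove a logarithmic lower bound on the regret of convergent runs at a nondegenerate minimum of unknown value. In particular, the evaluation points can converge at the rate $o(k^{-1/2})$, from a set of initial points of positive measure, only at optimal values where one fixed nontrivial combination of the generating functions vanishes.
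2. We construct matching algorithms. For analytic generating functions and smooth strongly convex objectives, this determines the minimax regret constant. It is linear in $L/\mu$. Thus the choice of step sizes cannot improve the dependence on $L/\mu$, although it can for gradient descent [14].
3. We compute the constant for all four algorithms of [1]. In each case the four-step rule of [1] is asymptotically optimal once it is centered, repeated and run with both signs and decreasing steps.

The lower bounds concern the points at which the cost is evaluated. They do not cover filtered outputs, algorithms with further states such as momentum, or generating functions that change with time.

Our proof counts volume, an idea familiar from data-rate theorems in control [15]. The exclusion of a null set parallels Le Cam's treatment of superefficiency [16]. Logarithmic costs with exact constants also occur in noisy root finding [17]. The second-order expansion used in our upper bound is that of [1], [2], and centered, sign-paired cycles are used in [3].

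Section 2 describes the algorithms and the main idea. Section 3 states the results, and Section 4 gives examples. The longer proofs are in the appendix.

*Notation.* $|\cdot|$ is the Euclidean norm, or the Frobenius norm for matrices. For $H\succ0$ we write $\langle x,y\rangle_H=x^\top Hy$ and $|x|_H^2=\langle x,x\rangle_H$. The unit vectors are $e_l$, and $\Delta a_k=a_{k+1}-a_k$. "Almost every" refers to Lebesgue measure. A sequence $(a_k)$ is called *small* if $a_k\to0$ and $\sum_{k<T}|a_k|^2=\mathcal O(\ln T)$. If $(a_k)$ is small and $b_k=o(|a_k|^2)$, then $\sum_{k<T}|b_k|=o(\ln T)$.

## 2. MAIN IDEA AND ALGORITHM

We call $J\in C^2(\mathbb R^n,\mathbb R)$ *admissible* if it has a unique global minimizer $x^*$ and $H=\nabla^2J(x^*)\succ0$. Its optimal value is $J^*=J(x^*)$.

### 2.1 Non-Commutative Maps with Arbitrary Inputs

Fix generating functions $F=(f_1,\dots,f_p)^\top:\mathbb R\to\mathbb R^p$ and an explicit Runge–Kutta method with coefficients $a_{ij},b_i$, where $\sum_ib_i=1$. For $U\in\mathbb R^{n\times p}$, one integration step along the vector field $UF(J(x))$ is

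$$
X_i=x+\sum_{j<i}a_{ij}\,UF(J(X_j)),\qquad M_U(x)=x+\sum_ib_i\,UF(J(X_i)).\tag{1}
$$

An algorithm is a sequence of *inputs* $U_0,U_1,\dots$, and a *run* is a solution of

$$
x_{k+1}=M_{U_k}(x_k).\tag{2}
$$

The inputs contain both the switching rule and the step sizes. They need not be periodic or bounded, but they do not depend on the run. The evaluation points of step $k$ are denoted by $X_{k,i}$, with $X_{k,1}=x_k$. We put

$$
\tau_i=\sum_{j<i}a_{ij},\qquad\theta=\sum_ib_i\tau_i .
$$

The Euler method has $\theta=0$ and the Heun method has $\theta=1/2$. The four algorithms of [1] combine these two methods with $F(z)=(\sin z,\cos z)^\top$ or $F(z)=(z,1)^\top$. After rescaling the inputs, the algorithms of [2] also have the form (2).

A run *converges* if $X_{k,i}\to x^*$ for every $i$. Its regret and its regret constant are

$$
R_T=\sum_{k<T}\big(J(x_k)-J^*\big),\qquad\rho(J,x_0)=\limsup_{T\to\infty}\frac{R_T}{\ln T}.
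$$

We set $\rho(J,x_0)=\infty$ if the run does not converge. If $\rho(J,x_0)<\infty$, then $(x_k-x^*)$ is small and

$$
2R_T=\sum_{k<T}|x_k-x^*|_H^2+o(\ln T).\tag{3}
$$

A single initial point may be steered onto $x^*$ by luck, so we use

$$
\underline\rho(J)=\operatorname*{ess\,inf}_{x_0\in\mathbb R^n}\rho(J,x_0).
$$

A lower bound on $\underline\rho(J)$ is a lower bound for almost every initial point.

### 2.2 Volume Contraction and Closed Polygons

The following observation motivates the proof. An Euler step has Jacobian determinant $1+\nabla J(x)^\top UF'(J(x))$. Near the minimizer, the gradient is of the order of the distance to $x^*$. If $J^*$ is unknown, then $U$ must be of that order too, since a larger input would throw the iterate away for some possible value of $J^*$. The logarithm of the volume therefore decreases at most in proportion to the regret. Bringing a set of initial points within $T^{-1/2}$ of $x^*$ requires a decrease of $\frac n2\ln T$.

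The best ratio of regret to contraction is a geometric quantity. A *loop* is a sequence $q=(q_0,\dots,q_m)$ in $\mathbb R^p$ with $q_0=q_m=0$. Its *energy* and its *gain* at $z\in\mathbb R$ are

$$
E_q(z)=\sum_{t<m}\big(q_t^\top F(z)\big)^2,\qquad
G_q(z)=-\sum_{t<m}\big(\Delta q_t^\top F'(z)\big)\,(q_t+\theta\Delta q_t)^\top F(z).\tag{4}
$$

Both are additive under concatenation of loops. For $\theta=1/2$, the gain is the signed area of the polygon with vertices $(q_t^\top F'(z),q_t^\top F(z))$. For a compact set $\mathcal V\subset\mathbb R$ of possible optimal values, define

$$
\gamma=\inf\left\{\frac{\max_{\mathcal V}E_q}{4\min_{\mathcal V}G_q}\ :\ q\text{ a loop with }\min_{\mathcal V}G_q>0\right\},\tag{5}
$$

with $\inf\emptyset=\infty$. This constant depends on $\mathcal V$, $\theta$ and the span of $f_1,\dots,f_p$, but not on $n$.

### 2.3 The Matching Algorithm

Every loop defines a switching rule.

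**Algorithm 1.** *Required:* an initial point $x$, a loop $q$, a number $\beta>0$ and an integer $j_0\ge1$.

For $j=j_0,j_0+1,\dots$, put $h_j=\beta/j$ and perform the following *cycle*:

> for $l=1,\dots,n$, for $\sigma=+1,-1$, for $t=0,\dots,m-1$:
>
> $\qquad x\leftarrow M_U(x)$ with $U=\sigma\sqrt{h_j}\,e_l\,\Delta q_t^\top$.

The rule of [1] corresponds to the loop $(0,e_1,e_1+e_2,e_2,0)$, a single sign and a constant step size.

## 3. MAIN RESULTS

**Assumption 1.** $F$ is of class $C^2$, the set $\mathcal V$ is compact, and the vectors $F(c)$, $c\in\mathcal V$, span $\mathbb R^p$. ▲

Under this assumption $\gamma>0$. Indeed, if $F(c_1),\dots,F(c_p)$ is a basis with $c_j\in\mathcal V$, then on $\mathcal V$

$$
|G_q|\le C\sum_t|q_t|^2\le C'\max_jE_q(c_j),
$$

with constants independent of $q$.

We begin with three lemmas, in which $F$ is of class $C^2$. The first describes one step near the minimizer.

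**Lemma 1.** Let $J$ be admissible with $x^*=0$ and $J^*=c$. Put $\varphi=UF(c)$, $\varphi'=UF'(c)$ and $s=|x|+|U|$. As $s\to0$,

$$
M_U(x)=x+\varphi+\tfrac12\varphi'\sum_ib_i|x+\tau_i\varphi|_H^2+o(s^3),\tag{6}
$$

$$
DM_U(x)=I+\varphi'(x+\theta\varphi)^\top H+o(s^2).\tag{7}
$$

▲

*Proof.* Induction over the stages gives $X_i=x+\tau_i\varphi+\mathcal O(s^3)$ and $DX_i=I+\mathcal O(s^2)$. Hence

$$
J(X_i)=c+\tfrac12|x+\tau_i\varphi|_H^2+o(s^2),\qquad\nabla J(X_i)=H(x+\tau_i\varphi)+o(s).
$$

Insert these expressions into (1) and into its derivative. □

The second lemma is where uncertainty about the optimal value enters.

**Lemma 2.** Let $J$ be admissible with $J^*=0$, and let $F(c_1),\dots,F(c_p)$ be a basis of $\mathbb R^p$. Suppose that, under the same inputs, each objective $J+c_j$ has a run with $\rho<\infty$. Then $(U_k)$ is small. ▲

*Proof.* Denote the runs by $x_k^j$ and their evaluation points by $X^j_{k,i}$. By (1),

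$$
[\Delta x_k^1\ \cdots\ \Delta x_k^p]=U_kB_k,
$$

where column $j$ of $B_k$ is $\sum_ib_iF(J(X_{k,i}^j)+c_j)$. The runs converge, so $B_k$ tends to an invertible matrix. Thus $|U_k|\le C\sum_j|\Delta x_k^j|$ for large $k$, and the right-hand side is small. □

We call the inputs *nonsingular* for $J$ if, for every $k$, $\det DM_{U_k}(x)\ne0$ for almost every $x$. Along a run, define the accumulated contraction

$$
S_k=-\sum_{t<k}\ln|\det DM_{U_t}(x_t)|.
$$

A set of positive integers is *thin* if the sum of its reciprocals is finite.

**Lemma 3.** Let $J$ be admissible, let the inputs be nonsingular for $J$, and let $U_k\to0$. For almost every $x_0$ with $\rho(J,x_0)<\infty$, all $S_k$ are finite and the set

$$
\{k\ge1:\ S_k<(n/2-\epsilon)\ln k\}
$$

is thin for every $\epsilon>0$. ▲

The proof is in Appendix A.1. The lower bound compares two objectives. The flatter one determines how large the inputs must be, and the steeper one pays for them.

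**Theorem 1.** Let Assumption 1 hold. Let $J_1,J_2$ be admissible, with optimal value $0$ and with Hessians at their minimizers satisfying $H_2\succeq\kappa H_1$, where $\kappa>0$. Suppose that, for every $c$ in a dense subset of $\mathcal V$, the inputs are nonsingular for $J_1+c$ and $\underline\rho(J_1+c)<\infty$. Then

$$
\sup_{c\in\mathcal V}\ \inf_{x_0\in\mathbb R^n}\rho(J_2+c,x_0)\ \ge\ \gamma\,n\,\kappa .
$$

▲

The proof is in Appendix A.2. Taking $J_1=J_2=J$ gives

$$
\sup_{c\in\mathcal V}\underline\rho(J+c)\ge\gamma n\tag{8}
$$

whenever the inputs are nonsingular for all $J+c$, $c\in\mathcal V$. This holds even if the inputs are designed with full knowledge of $J$ up to an additive constant.

**Corollary 1.** Let $F\in C^2$, let $J$ be admissible with $J^*=0$, and let the inputs be nonsingular for every $J+c$, $c\in\mathbb R$. Then there is a vector $a\ne0$ with the following property. Whenever $a^\top F(c)\ne0$, almost no run on $J+c$ satisfies $\max_i|X_{k,i}-x^*|=o(k^{-1/2})$. ▲

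*Proof.* A run with this rate has $\rho=0$. It therefore suffices to show that the vectors $F(c)$ with $\underline\rho(J+c)=0$ do not span $\mathbb R^p$. If they did, we could select a basis $F(c_1),\dots,F(c_p)$ among them. Then (8) with $\mathcal V=\{c_1,\dots,c_p\}$ would give $0\ge\gamma n>0$. □

For $(z,1)$ there is thus at most one exceptional optimal value. For $(\sin,\cos)$ there is at most one modulo $\pi$.

**Remark 1.** For the four algorithms of [1], all inputs are nonsingular for every real-analytic admissible $J$. The determinant is analytic, so it suffices to show that it is not identically zero.

For $(\sin,\cos)$, the map $M_U$ is a bounded perturbation of the identity. It is onto by Brouwer's theorem, so it has a regular point by Sard's theorem.

For $(z,1)$ and $U=[u\ v]$, we have $M_U(x)=x+v+u\psi(x)$, where $\psi=\sum_ib_iJ(X_i)\ge J^*$. If the determinant $1+u^\top\nabla\psi$ vanished identically, then $\psi(tu)=\psi(0)-t$ would be unbounded below. ▲

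We turn to the upper bound. For $0<\mu\le L$, let $\mathcal J$ be the class of all $J\in C^2$ with $\mu I\preceq\nabla^2J(x)\preceq LI$ for all $x$ and with $J^*\in\mathcal V$.

**Theorem 2.** Let Assumption 1 hold. Let $\delta>0$, let $q$ be a loop with $G_q>0$ on $\mathcal V+[0,L\delta^2/2]$, and let $\beta>1/(4\mu\min_{\mathcal V}G_q)$. There is a $j_0$ such that, for all $J\in\mathcal J$ and $|x_0-x^*|\le\delta$, Algorithm 1 satisfies $\max_i|X_{k,i}-x^*|=\mathcal O(k^{-1/2})$ and

$$
\lim_{T\to\infty}\frac{R_T}{\ln T}=\beta\,E_q(J^*)\operatorname{tr}H .
$$

▲

The proof is in Appendix A.3. The two bounds meet.

**Theorem 3.** Let Assumption 1 hold, let $F$ be real analytic, and let $0<\mu<L$. Then

$$
\inf_{(U_k)}\ \sup_{J\in\mathcal J}\ \underline\rho(J)=\gamma\,n\,\frac L\mu ,
$$

where the infimum is over all input sequences. If $\gamma<\infty$, then for every $\epsilon>0$ there are $\delta>0$ and an instance of Algorithm 1 such that $\rho(J,x_0)\le\gamma nL/\mu+\epsilon$ for all $J\in\mathcal J$ and $|x_0-x^*|\le\delta$. ▲

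*Proof.* For the upper bound, take a nearly optimal loop in (5). By continuity, it satisfies the hypothesis of Theorem 2 for small $\delta$. Take $\beta$ close to its lower limit and use $\operatorname{tr}H\le nL$.

For the lower bound, fix inputs with $\sup_{\mathcal J}\underline\rho<\infty$ and a countable dense set $\mathcal D\subset\mathcal V$. For the objective $\frac\lambda2|x|^2+c$, the determinant of $DM_{U_k}(x)$ is analytic in $(\lambda,x)\in\mathbb R^{1+n}$, and it equals $1$ when $\lambda=0$. Hence, for all but countably many $\lambda$, it is nonzero at $x=0$ for all $k$ and all $c\in\mathcal D$. For these $\lambda$ and $c$, analyticity in $x$ shows that the inputs are nonsingular. Apply Theorem 1 with such a $\lambda\in(\mu,L)$ and

$$
J_1=\tfrac\lambda2|x|^2,\qquad J_2=\tfrac L2|x|^2,\qquad\kappa=L/\lambda .
$$

Finally, let $\lambda\downarrow\mu$. □

**Remark 2.** For $J\in\mathcal J$, every run satisfies

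$$
\limsup_{k\to\infty}\ k\max_i\big(J(X_{k,i})-J^*\big)\ge\rho(J,x_0),
$$

because the run converges if the left-hand side is finite. Theorem 3 therefore also bounds the convergence rate, with no assumption of convergence. When $\gamma<\infty$, the optimal order of the excess cost is $1/k$. Selected iterates can do better: in Theorem 2, the points at the ends of the cycles are within $o(k^{-1/2})$ of $x^*$. ▲

It remains to evaluate $\gamma$ for the algorithms of [1].

**Theorem 4.** The constant (5) has the following values.

| Generating functions | Method | Optimal values $\mathcal V$ | $\gamma$ |
|---|---|---|---|
| $(\sin z,\cos z)$ | any method (1) | any compact set containing two points at distance $\pi/2$ | $1/4$ |
| $(z,1)$ | Euler | an interval of length $\ell>0$ | $\ell/2$ |
| $(z,1)$ | Heun | an interval of length $\ell>0$ | $\ell/4$ |

In each case, the infimum is approached by loops that go repeatedly around a centered square, in a suitable basis of the generating functions. In these cases, the radius $\delta$ in Theorem 3 can be prescribed arbitrarily. ▲

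The proof is in Appendix A.4. By periodicity, the choice $\mathcal V=[0,2\pi]$ in the first row covers a completely unknown optimal value.

## 4. EXAMPLES

**The test problem of [1].** Let $J(x)=(x-2)^2+6$ and $F=(\sin,\cos)^\top$. By Remark 1, Theorem 4 and (8), every input sequence satisfies

$$
\max\{\underline\rho(J),\ \underline\rho(J+\pi/2)\}\ge\tfrac14 .
$$

Two shifted copies of one parabola thus force the full constant. Theorem 2 with $\mu=L=2$ shows that $1/4$ can be approached for all shifts simultaneously.

The loop $(0,e_1,e_1+e_2,e_2,0)$ of [1] has $G_q=1$ and $E_q(z)=2+\sin2z$. Its ratio in (5), over all optimal values, is $3/4$. Centering and repeating the square gains a factor of three, and no other rule gains more.

**One-measurement gradient estimators.** Consider a method of the type introduced in [9],

$$
y_{k+1}=y_k-g_kJ(y_k+d_k),
$$

with arbitrary vectors $g_k,d_k\in\mathbb R^n$ that do not depend on the measurements. Its evaluation points $x_k=y_k+d_k$ satisfy

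$$
x_{k+1}=x_k-g_kJ(x_k)+\Delta d_k .
$$

This is (2) with the Euler method and $F=(z,1)^\top$. If $J^*$ is known only up to an interval of length $\ell$, and $\mu<L$, the minimax regret constant is therefore $n\ell L/(2\mu)$. The lower bound applies to every realization of random perturbations, although the bad objective may depend on the realization.

**An exceptional value.** The exception in Corollary 1 does occur. Let $n=1$, $J(x)=x^2$, and $x_{k+1}=x_k-2^{k-1}J(x_k)$. Induction gives

$$
x_k=2^{-k}\big(1-(1-x_0)^{2^k}\big),
$$

so the run converges linearly for all $x_0\in(0,2)$. Unbounded inputs can exploit one known optimal value. By Corollary 1, no inputs for the pair $(z,1)$ can achieve this for two.

## 5. CONCLUSION

We have determined how far switching rules, step sizes and explicit integration methods can improve derivative-free optimization with fixed generating functions. Under the assumptions of Theorem 3, the optimal regret constant is $\gamma nL/\mu$. For sine and cosine it is $nL/(4\mu)$, so higher-order integration does not help. Linear convergence of the evaluation points on the whole class requires leaving the scheme (2), for example by storing a measurement.

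Two questions remain. Our regret bound concerns convergent runs, and we do not know whether a run that makes infinitely many rare, large excursions can have smaller regret. We also do not know the optimal constant when the spectrum of the Hessian is known and only its eigenvectors are unknown.

## A. APPENDIX

The scheme (2) commutes with translations of $\mathbb R^n$. We therefore place the minimizer of each objective at the origin.

### A.1 Proof of Lemma 3

Each $M_{U_k}$ is a local $C^1$ diffeomorphism on an open set of full measure, so preimages of null sets are null. The same then holds for each map $x_0\mapsto x_K$. In particular, all $S_k$ are finite for almost every $x_0$.

By (7) and $U_k\to0$, there are a closed ball $B$ about the origin and an index $K_0$ such that $|DM_{U_k}-I|\le1/2$ on $B$ for $k\ge K_0$. These maps are injective on $B$.

Fix $K\ge K_0$ and a rational $\epsilon\in(0,1/4)$. Let $\Omega_K$ be the compact set of points $x_K$ whose run stays in $B$ from time $K$ on. For $k>K$, the map $x_K\mapsto x_k$ is injective on $\Omega_K$. Its Jacobian determinant there is $e^{-S_{K,k}}$, where $S_{K,k}$ is the part of the sum $S_k$ with $t\ge K$. Put

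$$
A_k=\Big\{x_K\in\Omega_K:\ |x_k|\le k^{-1/2+\epsilon},\ \ S_{K,k}\le n\big(\tfrac12-2\epsilon\big)\ln k\Big\}.
$$

The image of $A_k$ lies in a ball of radius $k^{-1/2+\epsilon}$. The change of variables formula gives

$$
k^{-n(1/2-2\epsilon)}\operatorname{vol}(A_k)\le\int_{A_k}e^{-S_{K,k}}\le Ck^{-n(1/2-\epsilon)} .
$$

Thus $\operatorname{vol}(A_k)\le Ck^{-n\epsilon}$, and $\sum_k\operatorname{vol}(A_k)/k<\infty$. By Tonelli's theorem, $\{k:x_K\in A_k\}$ is thin for almost every $x_K$. We discard the initial points that lead into an exceptional set for any of the countably many pairs $(K,\epsilon)$. They form a null set.

Consider a remaining run with $\rho<\infty$. It has $x_K\in\Omega_K$ for some $K\ge K_0$. Since $(x_k)$ is small, summation over dyadic blocks gives

$$
\sum_{k:\,|x_k|>k^{-1/2+\epsilon}}\frac1k\ \le\ \sum_{k\ge1}k^{-2\epsilon}|x_k|^2\ \le\ C\sum_{i\ge0}(i+1)2^{-2\epsilon i}<\infty .
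$$

Hence $S_{K,k}>n(\frac12-2\epsilon)\ln k$ outside a thin set. The difference $S_k-S_{K,k}$ is constant and $\epsilon$ is arbitrarily small, so the claim follows. □

### A.2 Proof of Theorem 1

Let $\bar\rho<\infty$ exceed the left-hand side of the claimed inequality. We show that $\gamma\le\bar\rho/(n\kappa)$.

For each $c\in\mathcal V$, fix a run on $J_2+c$ with $\rho<\bar\rho$. By Lemma 2, $(U_k)$ is small. Let $\mathcal D$ be the dense set in the hypothesis. For each $c\in\mathcal D$, fix a run on $J_1+c$ that has $\rho<\infty$ and satisfies the conclusion of Lemma 3. Such a run exists because $\underline\rho(J_1+c)<\infty$.

The proof has four parts: 1) extraction of a polygonal path from the inputs, 2) a bound on its energy, 3) a bound on its gain, and 4) the choice of parameters.

**1) The path.** For $\eta\in(0,1)$, define $Q_k\in\mathbb R^{n\times p}$ by $Q_0=0$ and

$$
U_k=\Delta Q_k+\eta Q_{k+1}.\tag{9}
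$$

Then $Q_k=\sum_{t<k}(1+\eta)^{t-k}U_t$. This is a convolution with a summable kernel, so $(Q_k)$ is small. Below, $o(\ln T)$ terms may depend on $\eta$, while the constants $C_0$, $C_1$ and $C(c)$ do not.

Let $(x_k)$ be any of the runs fixed above, and let $c$ be its optimal value. By (6),

$$
\Delta x_k=U_kF(c)+d_k,\qquad d_k=\mathcal O\big((|x_k|+|U_k|)^3\big).
$$

Put $w_k=Q_kF(c)$ and $r_k=x_k-w_k$. Then

$$
\Delta r_k=\eta w_{k+1}+d_k,\qquad\sum_{k<T}|d_k|^2=o(\ln T).\tag{10}
$$

For each $T$, concatenate the $n$ loops

$$
\big(Q_0^\top H_1^{1/2}e_l,\ \dots,\ Q_T^\top H_1^{1/2}e_l,\ 0\big),\qquad l=1,\dots,n.
$$

Denote the energy and the gain of the resulting loop by $E_T$ and $G_T$. By (4),

$$
E_T(z)=\sum_{k\le T}|Q_kF(z)|_{H_1}^2,\tag{11}
$$

$$
G_T(z)=-\sum_{k<T}\big\langle\Delta Q_kF'(z),\,(Q_k+\theta\Delta Q_k)F(z)\big\rangle_{H_1}+\mathcal O(|Q_T|^2).\tag{12}
$$

The last term comes from the closing edges and tends to zero.

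**2) The energy.** Take the run on $J_2+c$. In the next two displays, norms and inner products are those of $H_2$. By (10),

$$
|r_{k+1}|^2-|r_k|^2\le2\langle r_{k+1},\Delta r_k\rangle=2\eta\langle r_{k+1},w_{k+1}\rangle+2\langle r_{k+1},d_k\rangle .
$$

Expand $|x_{k+1}|^2=|w_{k+1}+r_{k+1}|^2$ and use $|r|^2-2\eta^{-1}\langle r,d\rangle\ge-\eta^{-2}|d|^2$. This gives

$$
|x_{k+1}|^2\ge|w_{k+1}|^2+\eta^{-1}\big(|r_{k+1}|^2-|r_k|^2\big)-\eta^{-2}|d_k|^2 .
$$

Summing over $k$ yields

$$
\sum_{k\le T}|w_k|_{H_2}^2\le\sum_{k\le T}|x_k|_{H_2}^2+o(\ln T).
$$

By (3), (11) and $H_2\succeq\kappa H_1$,

$$
\limsup_{T\to\infty}\frac{E_T(c)}{\ln T}\le\frac{2\bar\rho}\kappa\qquad\text{for every }c\in\mathcal V.\tag{13}
$$

Apply this at $p$ values $c_j$ for which the $F(c_j)$ form a basis. We obtain a constant $C_0$, independent of $\eta$, such that

$$
\sum_{k\le T}|Q_k|^2\le C_0\ln T\qquad\text{for all large }T.\tag{14}
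$$

Since $F\in C^2$, it follows from (4) and (14) that $E_T/\ln T$ and $G_T/\ln T$ are Lipschitz on $\mathcal V$ for all large $T$, with a constant $C_1>0$ independent of $\eta$.

**3) The gain.** Take $c\in\mathcal D$ and the run on $J_1+c$. Inner products are now those of $H_1$. Taking the logarithm of the determinant in (7) gives

$$
S_T=-\sum_{k<T}\langle U_kF'(c),\,x_k+\theta U_kF(c)\rangle+o(\ln T).
$$

Put $v_k=Q_kF'(c)$. By (9), the $k$th inner product equals

$$
\langle\Delta v_k,w_k+\theta\Delta w_k\rangle+\langle\Delta v_k,r_k\rangle+\eta\theta\langle\Delta v_k,w_{k+1}\rangle+\eta\langle v_{k+1},x_k+\theta U_kF(c)\rangle .
$$

By (12), the first terms sum to $-G_T(c)+o(1)$. For the second terms, summation by parts, $v_0=0$ and (10) give

$$
\sum_{k<T}\langle\Delta v_k,r_k\rangle=\langle v_T,r_T\rangle-\sum_{k<T}\langle v_{k+1},d_k\rangle-\eta\sum_{k<T}\langle v_{k+1},w_{k+1}\rangle .
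$$

The first term on the right tends to zero. The second is $o(\ln T)$ by (10), (14) and the Cauchy–Schwarz inequality. All remaining terms carry a factor $\eta$. They are bounded by the Cauchy–Schwarz inequality, using (14) and the smallness of $(x_k)$ and $(U_k)$. Therefore

$$
\limsup_{T\to\infty}\frac{|S_T-G_T(c)|}{\ln T}\le C(c)\,\eta,\tag{15}
$$

with $C(c)$ independent of $\eta$.

**4) The parameters.** Fix $\epsilon\in(0,n/6)$. First choose a finite set $\mathcal D_0\subset\mathcal D$ such that every point of $\mathcal V$ is within $\epsilon/C_1$ of $\mathcal D_0$. Then choose $\eta$ with $C(c)\eta<\epsilon$ for all $c\in\mathcal D_0$.

A finite union of thin sets is thin, so it omits infinitely many integers. By Lemma 3, there are arbitrarily large $T$ for which $S_T\ge(n/2-\epsilon)\ln T$ holds for all the runs on $J_1+c$, $c\in\mathcal D_0$, simultaneously. For a sufficiently large such $T$, the estimates (13), (15) and the Lipschitz bound give

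$$
\min_{\mathcal V}G_T\ge\Big(\frac n2-3\epsilon\Big)\ln T,\qquad\max_{\mathcal V}E_T\le\Big(\frac{2\bar\rho}\kappa+2\epsilon\Big)\ln T .
$$

This loop competes in (5), so

$$
\gamma\le\frac{2\bar\rho/\kappa+2\epsilon}{4(n/2-3\epsilon)} .
$$

Letting $\epsilon\to0$ completes the proof. □

### A.3 Proof of Theorem 2

We use the following form of Chung's lemma [18]. If $\alpha>0$, $a_j,\epsilon_j\ge0$, and $a_{j+1}\le(1-\alpha/j)a_j+\epsilon_j/j$ for all large $j$, then

$$
\limsup_ja_j\le\alpha^{-1}\limsup_j\epsilon_j.\tag{16}
$$

Indeed, if $A$ exceeds the right-hand side, then eventually $(a_{j+1}-A)^+\le(1-\alpha/j)(a_j-A)^+$, and the product of these factors tends to zero.

Let $\xi_j$ be the point at the start of cycle $j$, and put $c=J^*$. A cycle consists of $2n$ *passes* through the loop. Each pass has inputs $u\,\Delta q_t^\top$, where $u=\sigma\sqrt h\,e_l$ and $h=h_j$. We write $y_0,\dots,y_m$ for the iterates of a pass.

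**1) Convergence.** On the ball of radius $\delta+1$, the functions $F\circ J$ are bounded in $C^2$, uniformly over $J\in\mathcal J$. For small $h$, a cycle that starts in the ball of radius $\delta$ stays within $\mathcal O(\sqrt h)$ of its starting point, and so do its evaluation points. All constants in this part are uniform over $\mathcal J$.

Evaluate $F$ and $F'$ at $J(y_0)$. Taylor's formula in (1) gives $y_t=y_0+u\,q_t^\top F+\mathcal O(h)$, and then

$$
\Delta y_t=u\,\Delta q_t^\top F+(\Delta q_t^\top F')\,\big((q_t+\theta\Delta q_t)^\top F\big)\,uu^\top\nabla J(y_0)+\mathcal O(h^{3/2}).
$$

Since $\sum_t\Delta q_t=0$,

$$
y_m=y_0-G_q(J(y_0))\,uu^\top\nabla J(y_0)+\mathcal O(h^{3/2}).
$$

Each pass thus has net displacement $\mathcal O(h)$, and the matrices $uu^\top$ of a cycle sum to $2hI$. Hence

$$
\xi_{j+1}=\xi_j-2h_jG_q(J(\xi_j))\nabla J(\xi_j)+\mathcal O(h_j^{3/2}).
$$

We have $\nabla J(\xi)=\bar H\xi$ for a symmetric matrix $\bar H$ with $\mu I\preceq\bar H\preceq LI$. For $|\xi|\le\delta$, the value $J(\xi)$ lies in $\mathcal V+[0,L\delta^2/2]$, where $G_q\ge g_0$ for some $g_0>0$. If $j_0$ is large and $|\xi_j|\le\delta$, then

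$$
|\xi_{j+1}|\le\big(1-2\mu h_jG_q(J(\xi_j))\big)|\xi_j|+Ch_j^{3/2}.\tag{17}
$$

Increase $j_0$ so that $C\sqrt{h_{j_0}}\le2\mu g_0\delta$. Then $|\xi_j|\le\delta$ for all $j$, and (16) gives $\xi_j\to0$.

Choose $\alpha$ with $1/2<\alpha<2\mu\beta G_q(c)$. For large $j$, the factor in (17) is at most $1-\alpha/j$. Also,

$$
\sqrt{1+1/j}\,(1-\alpha/j)\le1-(\alpha-\tfrac12)/j .
$$

Applying (16) to $a_j=\sqrt j\,|\xi_j|$ shows that $\xi_j=\mathcal O(j^{-1/2})$. A cycle has $2nm$ steps, so the stated rate for the evaluation points follows.

**2) The constant.** All points and inputs of cycle $j$ are now $\mathcal O(\sqrt h)$. By (6), $y_t=y_0+u\,q_t^\top F(c)+\mathcal O(h^{3/2})$. Summing (6) over a pass gives

$$
y_m=y_0+\frac u2\sum_t\big(\Delta q_t^\top F'(c)\big)\sum_ib_i\,\big|y_0+u\,(q_t+\tau_i\Delta q_t)^\top F(c)\big|_H^2+o(h^{3/2}).
$$

Expand the squares. The terms containing $|y_0|_H^2$ cancel because $\sum_t\Delta q_t=0$. What remains is

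$$
y_m=y_0-G_q(c)\,uu^\top Hy_0+K|u|_H^2\,u+o(h^{3/2}),
$$

where the scalar $K$ does not depend on $y_0$ or $u$. Each pass has net displacement $\mathcal O(h^{3/2})$, and the terms containing $K$ cancel between the two signs. Thus

$$
\xi_{j+1}=\big(I-2h_jG_q(c)H\big)\xi_j+o(j^{-3/2}).
$$

A further application of (16) gives $\sqrt j\,|\xi_j|\to0$.

Consequently $y_t=u\,q_t^\top F(c)+o(\sqrt h)$ in every pass. The regret of cycle $j$ is therefore

$$
\sum_{l,\sigma}\tfrac12h_jH_{ll}E_q(c)+o(h_j)=\frac{\beta E_q(c)\operatorname{tr}H+o(1)}j .
$$

Summation over the cycles completes the proof. □

### A.4 Proof of Theorem 4

**1) Lower bounds.** For real sequences $(u_t)$ and $(v_t)$ that vanish at $t=0$ and $t=m$,

$$
\sum_{t<m}(u_{t+1}v_t-u_tv_{t+1})\le\sum_{t<m}(u_t^2+v_t^2).\tag{18}
$$

Let $F=(\sin,\cos)^\top$ and $c,\,c+\pi/2\in\mathcal V$. Put $u_t=q_t^\top F(c)$ and $v_t=q_t^\top F(c+\pi/2)$. We have $F'(c)=F(c+\pi/2)$ and $F'(c+\pi/2)=-F(c)$. When the two gains are added, the terms containing $\theta$ cancel, and (18) gives

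$$
G_q(c)+G_q(c+\tfrac\pi2)=\sum_t(u_{t+1}v_t-u_tv_{t+1})\le E_q(c)+E_q(c+\tfrac\pi2).
$$

Hence $\min_{\mathcal V}G_q\le\max_{\mathcal V}E_q$, and $\gamma\ge1/4$.

Let $F=(z,1)^\top$. The span of these functions is invariant under shifts, so we may take $\mathcal V=[0,\ell]$. Put $u_t=q_t^\top F(0)$ and $v_t=q_t^\top F(\ell)$. Then $q_t^\top F'=(v_t-u_t)/\ell$, and

$$
\ell\,G_q(0)=\sum_t(\Delta u_t-\Delta v_t)(u_t+\theta\Delta u_t).
$$

Since the loop is closed,

$$
\sum_tu_t\Delta u_t=-\tfrac12\sum_t(\Delta u_t)^2,\qquad\sum_tu_t\Delta v_t=-\sum_tv_{t+1}\Delta u_t .
$$

For $\theta=0$ this yields

$$
\ell\,G_q(0)=\sum_t\Big(v_{t+1}\Delta u_t-\tfrac12(\Delta u_t)^2\Big)\le\tfrac12E_q(\ell),
$$

so $\gamma\ge\ell/2$. For $\theta=1/2$ it yields, by (18),

$$
\ell\,G_q(0)=\tfrac12\sum_t(u_{t+1}v_t-u_tv_{t+1})\le\tfrac12\big(E_q(0)+E_q(\ell)\big),
$$

so $\gamma\ge\ell/4$.

**2) Upper bounds.** Let $(f_1,f_2)$ be any basis of the span of the generating functions. Consider the loop that leaves the origin, visits

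$$
\tfrac12(-1,-1),\quad\tfrac12(1,-1),\quad\tfrac12(1,1),\quad\tfrac12(-1,1)
$$

in this order $N$ times, and returns to the origin. By (4), its energy is $NE_\square$ and its gain is $NG_\square+\mathcal O(1)$, uniformly on compact sets, where

$$
E_\square=f_1^2+f_2^2,\qquad G_\square=f_1'f_2-f_1f_2'+(1-2\theta)(f_1f_1'+f_2f_2').
$$

We choose the basis as follows.

| $(f_1,f_2)$ | $\theta$ | $G_\square(z)$ | $\max_{\mathcal V}E_\square$ | Limiting ratio in (5) |
|---|---|---|---|---|
| $(\sin z,\cos z)$ | arbitrary | $1$ | $1$ | $1/4$ |
| $(z,\ \ell)$ | $0$ | $\ell+z$ | $2\ell^2$ | $\ell/2$ |
| $(z-\ell/2,\ \ell/2)$ | $1/2$ | $\ell/2$ | $\ell^2/2$ | $\ell/4$ |

Letting $N\to\infty$ gives the three values of $\gamma$. In each case $G_\square>0$ on $[\min\mathcal V,\infty)$. For any prescribed $\delta$, the loop therefore satisfies the hypothesis of Theorem 2 once $N$ is large. □
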